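\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dpm}{Datalog$^\pm$}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\acl}{\mathit{acl}}
\newcommand{\bx}{\hfill$\blacksquare$}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }
\newcommand{\stage}[1]{\smallskip\noindent{\em #1}}

\begin{document}
\pagestyle{plain}

\title{Finite Universal Models in Sticky and Weakly-Sticky \dpm:
Deciding Core Chase Termination on a Given Database}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
{\em Sticky} and {\em weakly-sticky} \dpm\ programs may have an infinite chase.
A conjunctive query can be answered on a finite portion of it, but the portion
grows with the query. A single finite portion serves all queries exactly when the
program has a {\em finite universal model}, that is, when its core chase
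terminates. We prove that this property is decidable for sticky, weakly-sticky
and joint-weakly-sticky programs, with the extensional database as part of the
input. Rule heads may contain several atoms. The corresponding result for guarded
rules dates from 2012, while the sticky case had remained open. Our algorithm
computes a bound on the size of the smallest universal model, and returns that
model if it is finite. The bound is found by a proof search, and we obtain no
explicit complexity estimate. We also show that, for three fixed rules without
joins, the smallest universal model can be finite but doubly exponential in the
number of constants.
\end{abstract}

\section{Introduction}

In ontology-based data access, queries are posed to a database through a set of
rules that describe how the data is to be completed. With \dpm\ as the rule
language, the completion is produced by the {\em chase}, which invents nulls for
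the existentially quantified variables ($\exists$-variables) in rule heads. The
result is a {\em universal model}: it maps homomorphically into every model, and
so gives the certain answers to all conjunctive queries (CQs) \cite{fagin}.

For {\em sticky} and {\em weakly-sticky} ({\em WS}) programs, query answering (QA)
is decidable although the chase may be infinite \cite{cali}. Milani and Bertossi
\cite{mb,bm} extend these classes to the {\em joint-weakly-sticky} ({\em JWS})
programs. Their QA algorithm materializes a finite portion of the chase, and can
be run in advance for all queries with up to a chosen number of variables. This
raises the question of when one finite portion is enough for {\em all} queries.
That happens exactly when the program has a finite universal model.

\begin{example}\label{ex:intro}
Consider the sticky program with database $D=\{p(a,b)\}$ and rules
\[
\begin{array}{lll}
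p(X,Y)\rightarrow\exists Z\;p(Y,Z).\quad & q(X,Y)\rightarrow p(X,Y).\quad &
p(X,Y),q(Y,Z)\rightarrow s(X,Y,Z).\\
p(X,Y)\rightarrow\exists Z\;q(Y,Z). & q(X,Y)\rightarrow q(Y,Y). &
\end{array}
\]
Its chase is infinite. However, it has a universal model with a single null
$\zeta$, consisting of $p(a,b)$, $q(b,\zeta)$, $q(\zeta,\zeta)$, $p(b,\zeta)$,
$p(\zeta,\zeta)$ and three $s$-atoms. Without the rule $q(X,Y)\rightarrow q(Y,Y)$
there is no finite universal model: every finite model has a $p$-cycle, and the
chase has none.\bx
\end{example}

Finite universal models are also the instances that one materializes in data
exchange \cite{fagin,core}. A program has one if and only if its {\em core chase}
terminates, and this is undecidable in general \cite{deutsch}. Hernich
\cite{hernich} decides the problem for a given database and guarded rules.
Termination of the core chase on all databases is decidable for single-head linear
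rules \cite{leclere}. For sticky rules, termination on all databases is decidable
for the oblivious and semi-oblivious chase \cite{calautti}, and for the restricted
chase with single-head rules \cite{gmp}. These three procedures can run forever
even when a finite universal model exists. Sticky programs also have a finite
countermodel for every CQ they do not entail \cite{gm}, but it depends on the
query. Larroque and Mani\`ere \cite{larroque} list core chase termination for
sticky rules as open, in contrast with Hernich's result.

We settle the problem in the form solved by Hernich, where the program includes
its extensional database. Our results are:
\begin{itemize}
\item[(A)] It is decidable whether a sticky program has a finite universal model,
and the smallest one can be computed (Theorem~\ref{th:sticky}).
\item[(B)] The same holds for {\em WS} and {\em JWS} programs. More generally, it
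holds whenever we are given a bound on the depth of the values that take part in
non-sticky joins (Theorem~\ref{th:weak}).
\item[(C)] For a fixed sticky set of rules, the smallest universal model can be
finite and doubly exponential in the number of constants
(Proposition~\ref{pr:size}).
\end{itemize}
We do not decide termination on all databases, and we do not determine the
complexity of the problem.

The chase of a guarded program is tree-like. Sticky rules can form Cartesian
products of nulls, so that structure is not available. A cycle of null invention
in the chase is not a usable criterion either, as Example~\ref{ex:intro} shows.
We work inside the smallest universal model, assuming it is finite. Stickiness
allows us to derive this model with no auxiliary nulls, and every initial part of
such a derivation can be matched in the model in only one way, up to automorphism.
We show that if the model were too large, a segment of some derivation could be
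repeated forever without repeating a value. Most of the work goes into choosing
that segment, because the model may have many automorphisms and may be derivable
in very different orders.

The paper is organized as follows. Section~\ref{sec:prel} recalls universal models
and the program classes. Section~\ref{sec:der} introduces derivations inside the
core, and Section~\ref{sec:pump} explains how their segments are repeated.
Section~\ref{sec:alg} contains the algorithm for sticky programs, and
Section~\ref{sec:weak} extends it to {\em WS} and {\em JWS}. All proofs are in
Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

A {\em rule} has the form
$\varphi(\bar X,\bar Y)\rightarrow\exists\bar Z\;\psi(\bar X,\bar Z)$. Its body
$\varphi$ and head $\psi$ are conjunctions of atoms over variables and constants,
and $\bar X$ is its {\em frontier}. A {\em program} $\mc{P}$ consists of a finite
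set of rules $\mc{P}^r$ and a finite database $D$. Bodies may be empty, and we
treat the facts in $D$ as rules with empty bodies. We assume that $\mc{P}$
mentions at least one constant.

An {\em instance} is a set of atoms over the constants of $\mc{P}$ and nulls. Its
{\em values} are those constants and the nulls that occur in it. All maps between
values fix the constants. A map {\em satisfies} a set of atoms in an instance $N$
if it sends them into $N$. For a set $E$ of values, $N[E]$ is the set of atoms of
$N$ whose nulls lie in $E$. Homomorphisms from $N[E]$ are taken to be defined on
all of $E$.

A {\em model} is an instance that satisfies the rules and contains $D$. It is
{\em universal} if it has a homomorphism into every model. A finite instance is a
{\em core} if all its endomorphisms are automorphisms. If there is a finite
universal model, then the one with the fewest values is a core, and is unique up to
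isomorphism \cite{deutsch,core}.

We use the semi-oblivious chase \cite{marnette}, in which a null is a Skolem term
over the values of the frontier. Its {\em depth} is its depth as a term, and
constants have depth $0$. Suppose a finite portion of the chase satisfies every
Boolean CQ that holds in the chase. By K\"onig's lemma the chase maps into that
portion, and a power of this map is a retraction onto a finite model. Conversely, a
finite universal model maps into a finite portion of the chase. This is the
equivalence mentioned in the introduction.

\subsubsection{Sticky Programs.}
Marked variables and {\em erasable} sets of positions are defined together, as a
least fixpoint:
\begin{itemize}
\item[(a)] A set of positions of a predicate is erasable if it is empty, or if some
body atom has marked variables in all those positions.
\item[(b)] A body variable is marked if, for some head atom of its rule, the set of
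positions where it occurs in that atom is erasable.
\end{itemize}
In particular, a variable missing from some head atom is marked. A program is
{\em sticky} if no marked variable is repeated in a body \cite{cali}. The procedure
in \cite{mb} propagates marks one position at a time. It marks all the variables
marked here, so our results also apply under that definition.

\subsubsection{WS and JWS Programs.}
The {\em dependency graph} \cite{fagin} has an edge from each body position of a
frontier variable to each of its head positions, and a {\em special} edge to each
position of an $\exists$-variable of the same rule. The {\em rank} of a position is
the supremum of the numbers of special edges on paths ending there.

For an $\exists$-variable $Z$, let $T(Z)$ be the least set that contains the
positions of $Z$, and the head positions of every body variable whose body positions
all lie in $T(Z)$. The {\em existential dependency graph} \cite{krotzsch} has an
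edge from $Z$ to $Z'$ if the rule of $Z'$ has such a body variable. A position has
{\em finite $\exists$-rank} if it lies in $T(Z)$ for no $Z$ reachable from a
cycle.\footnote{This is the condition used in the proof of \cite[Lemma 1]{mb}.
Excluding only the variables that lie on a cycle would not guarantee finitely many
values.}

A program is {\em WS} (resp.\ {\em JWS}) if every marked repeated variable occurs in
a body position of finite rank (resp.\ finite $\exists$-rank).

\section{Derivations Inside the Core}\label{sec:der}

In Sections~\ref{sec:der}--\ref{sec:alg}, $\mc{P}$ is sticky. The chase may reach a
null of the core through nulls that do not belong to the core. Our first task is to
remove the latter.

\begin{definition}\em
An {\em open atom} is an atom in which the arguments at an erasable set of positions
are replaced by $*$. Each predicate with a pattern of stars is regarded as a new
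predicate. $N^*$ is the set of open atoms obtainable from the atoms of $N$. A
{\em weakening rule} is a rule $A\rightarrow A'$ between open atoms, where the
arguments of $A$ are distinct variables or stars, and $A'$ results from starring
further arguments.

To {\em erase} a set of variables from a rule, replace them by $*$, delete the head
atoms that are not open atoms, and delete the body if no head atom remains. The
other $\exists$-variables stay quantified, even if they no longer occur.
$\mc{P}^*$ consists of all rules obtained by erasure from the rules of $\mc{P}$ and
from the weakening rules.\bx
\end{definition}

Subsets of erasable sets are erasable, so two successive erasures amount to one.
Thus $\mc{P}^*$ is finite, contains $\mc{P}$, and is closed under erasure.

\begin{lemma}\label{lm:erase}\em
(a) If erasing a set of variables from a rule of $\mc{P}^*$ leaves some head atom,
then all body atoms remain open atoms, and no erased variable is repeated in the
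body. (b) If $N$ is a model of $\mc{P}$, then $N^*$ is a model of $\mc{P}^*$. If $N$
is also universal and a core, then so is $N^*$.\bx
\end{lemma}

For the rest of this section and the next, we assume that $\mc{P}$ has a finite
universal model. We let $M$ be the resulting core universal model of $\mc{P}^*$, and
``model'' means model of $\mc{P}^*$. We fix a bound $w\geq 2$ on the number of
variables in a rule of $\mc{P}^*$.

\begin{definition}\em
A {\em step} is a rule of $\mc{P}^*$ with an assignment of values to its variables.
A {\em derivation} $\Gamma$ is a finite sequence of distinct steps in which every
body atom occurs in the head of an earlier step, and $\exists$-variables receive
distinct nulls not used before. The {\em atoms} of $\Gamma$ are those in its heads,
and $\dom(\Gamma)$ consists of the constants and the created nulls.

$\Gamma$ is {\em in $M$} if its values and atoms belong to $M$. It is then
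{\em complete} if its atoms are all of $M[\dom(\Gamma)]$. It is {\em safe} if it is a
prefix of a complete derivation that creates all the nulls of $M$. A {\em base} is
the domain of a safe derivation.\bx
\end{definition}

A step with $\exists$-variables is a {\em creating} step. The nulls it creates form
its {\em block}, and its {\em bag} consists of the block and the nulls in its head.
The {\em parents} of a null are the members of the bag of its creating step. They
include the null itself, so a null has at most $w^d$ ancestors at distance at most
$d$. A set $E_0\subseteq E$ is {\em closed in $E$} if it contains the constants and
all those parents of its members that lie in $E$. We say just {\em closed} when
$E=\dom(\Gamma)$. The {\em restriction} $\Gamma|E$ is obtained by erasing, in each
step, the variables whose values are nulls outside $E$, and dropping repeated steps.

\begin{lemma}\label{lm:replay}\em
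Let $E\subseteq\dom(\Gamma)$ contain the constants.
\begin{itemize}
\item[(a)] $\Gamma|E$ is a derivation with domain $E$, and parents in $\Gamma|E$ are
parents in $\Gamma$. If $\Gamma$ is in $M$, or complete, then so is $\Gamma|E$.
\item[(b)] Let $\Gamma$ be complete, $E_0$ closed in $E$, and $g$ a map from $E_0$
to a model $N$. If $g$ satisfies the heads of the steps of $\Gamma|E$ that create
members of $E_0$, then $g$ extends to a homomorphism from $M[E]$ to $N$.\bx
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:safe}\em
A derivation $\Gamma$ in $M$ is safe if and only if every map on $\dom(\Gamma)$ that
satisfies its atoms in a model $N$ extends to a homomorphism from $M$ to $N$. In
particular, the empty derivation is safe.\bx
\end{lemma}

\begin{example} (ex.~\ref{ex:intro} cont.)
After the fact $p(a,b)$, creating $\zeta$ with head $q(b,\zeta)$ gives a safe
derivation, since the remaining atoms follow without new nulls. Creating $\zeta$
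with head $p(b,\zeta)$ also gives a derivation in $M$. It is not safe, because in the
chase $b$ has a $p$-successor that is not a $q$-successor.\bx
\end{example}

The next lemma collects what we need about bases. Part (a) says that a base can be
matched in $M$ in only one way, up to automorphism.

\begin{lemma}\label{lm:base}\em
Let $\Gamma$ be safe.
\begin{itemize}
\item[(a)] Every closed $X\subseteq\dom(\Gamma)$ is a base. Every map from $X$ to $M$
that satisfies the heads of the steps creating members of $X$ extends to an
automorphism.
\item[(b)] For every finite set of values $E\supseteq\dom(\Gamma)$, $\Gamma$ extends
to a complete derivation with domain $E$. If some value is outside $\dom(\Gamma)$,
then $\Gamma$ has a safe extension with exactly one more creating step.
\item[(c)] Every complete derivation whose domain is a base is safe.\bx
\end{itemize}
\end{lemma}

The {\em conjugates of $u$ over $X$} are the images of $u$ under the automorphisms
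that fix $X$ pointwise. We omit ``over $X$'' when $X$ is empty. Finiteness of $M$
limits the way in which parents can have many conjugates.

\begin{lemma}\label{lm:count}\em
(a) Every set of $n$ values that contains the constants is the domain of a complete
derivation in which each parent of a null $v$ has at most $wn^2$ conjugates over
$v$. (b) If $u$ and $v$ are conjugate, then $u$ has as many conjugates over $v$ as
$v$ has over $u$.\bx
\end{lemma}

\section{Bottlenecks and the Repetition of Segments}\label{sec:pump}

Fix a safe derivation. For a creating step $t$, let $Z_t$, $B_t$ and $H_t$ be its
block, bag and head. Its {\em window} $W_t$ is the set of ancestors of members of
$B_t$ at distance at most $w+1$.

We consider two creating steps $j<i$. Let $I$ be the set of values that exist just
before step $j$, let $J=I\cup Z_j$, and let $S$ be the set of values that exist just
after step $i$. We intend to repeat the segment from $j$ to $i$. This requires that
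$i$ look like $j$, and that the segment really depend on $j$.

\begin{definition}\em
Step $i$ is a {\em twin} of $j$ if there is a bijection $\nu:W_i\rightarrow W_j$ that
is a homomorphism from $M[W_i]$ to $M[W_j]$, maps $Z_i$ onto $Z_j$ and $H_i$ onto
$H_j$, and fixes $K=W_i\cap J$ pointwise.

Step $j$ can be {\em postponed in} a set $G$ if there is a safe derivation that
consists of the steps before $j$, then steps that create a nonempty subset of $G$,
and then step $j$. Otherwise, $j$ is a {\em bottleneck in} $G$.\bx
\end{definition}

Let $i$ be a twin of $j$, and $U=B_j\smallsetminus K$. These are the values that will
change from one repetition to the next. Notice that $Z_j\subseteq U$ and
$B_i\cap U=\emptyset$.

A step {\em holds} a null $u$ if $u$ is the value of a repeated body variable, or if
starring $u$ in some body atom does not give an open atom. By
Lemma~\ref{lm:erase}(a), starring $u$ in any head atom then does not give an open
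atom. So $u$ occurs in the head, and every step that uses one of those head atoms
holds $u$ as well. This is the stickiness property of the chase.

A step after $j$ and up to $i$ is {\em kept} if it holds no null of $U$. Step $i$ is
kept, and kept steps only use atoms produced by kept steps or by steps up to $j$. Let
$V$ be the set of nulls created by kept steps. It follows that $J\cup V$ is closed.

\subsubsection{Patterns.}
We introduce a variable $x_v$ for each $v\in U\cup V$, and rewrite atoms as
{\em patterns}. An atom produced before step $j$ is its own pattern. In $H_j$ we
replace each $u\in U$ by $x_u$. For a kept step, take for each body atom the pattern
it received when first produced. These patterns instantiate the body of the rule:
only the values in $U$ may be written in two ways, and they are not values of
repeated variables. Extend this instantiation with $x_v$ for each created null $v$.
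This gives the patterns of the head. Patterns contain only variables, stars and
values from $I$. Replacing each $x_v$ by $v$ gives back the original atoms.

\begin{definition}\em
A {\em state} is a map $b$ from $U$ to $M$ that satisfies the patterns of $H_j$. A
{\em run of length $n$} from $b$ is a map $h$ into $M$, defined on the nulls created
by the first $n$ kept creating steps, such that $b\cup h$ satisfies the patterns of
their heads. It is {\em full} if it is defined on all of $V$. It then {\em leads to}
the map $u\mapsto h(\nu^{-1}(u))$ on $U$.

A {\em walk} is a sequence of runs, all full except possibly the last, in which each
run starts from the state the previous one leads to. Its length is the sum of their
lengths, and it {\em visits} the values they take.\bx
\end{definition}

The identity on $U$ is a state $b_0$. The identity on $V$ is a full run from $b_0$.
It leads to the state $b_1$, which is $\nu^{-1}$ restricted to $U$.

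\begin{lemma}\label{lm:walk}\em
(a) Every state has a full run, and every full run leads to a state.
(b) Let $E$ contain $I$, the values of a state $b$, and the values visited by a walk
from $b$. A homomorphism $\pi:M[E]\rightarrow M$ that fixes $I$ maps the walk to a
walk from $\pi\circ b$.
(c) Every run from $b_0$ is the restriction of an automorphism that fixes $J$.\bx
\end{lemma}

For a bottleneck, the first repetition of the segment yields only new values, and
they all depend on the block from which it starts.

\begin{lemma}\label{lm:anchor}\em
Let $i$ be a twin of $j$, and $j$ a bottleneck in $S$. Let $h$ be a run from $b_1$
defined on $m$ nulls. Then $h$ does not visit $S$. Moreover, in every complete
derivation that begins with the steps up to $i$ and whose domain contains the values
of $h$, each of these values has an ancestor in $Z_i$ at distance at most $m$.\bx
\end{lemma}

A later repetition could still return to an old value. To exclude this, we use a
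base $R$ that contains a substitute for any small set of old values. Under the
following conditions, no walk from $b_1$ returns to $S$. This turns out to be
incompatible with the finiteness of $M$.

\begin{lemma}\label{lm:pump}\em
Let $i$ be a twin of $j$, and $j$ a bottleneck in $S$. There is no base
$R\supseteq I$ such that:
\begin{itemize}
\item[(i)] for every set $Z$ of at most $w$ values from $S$, some homomorphism from
$M[I\cup Z]$ to $M[R]$ fixes $I$;
\item[(ii)] no member of $W_i\smallsetminus I$ is conjugate over $I$ to a member of
$R$; and
\item[(iii)] if $y\in V$ is conjugate over $I$ to a member of $R$, then no run from
$b_1$ sends $y$ to a conjugate of $y$ over $I$.\bx
\end{itemize}
\end{lemma}

\section{A Decision Algorithm for Sticky Programs}\label{sec:alg}

It remains to show that a sufficiently large core contains the configuration
forbidden by Lemma~\ref{lm:pump}, for a computable meaning of ``sufficiently
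large''. We do this by compactness.

The {\em shape} of a derivation is the derivation up to renaming of nulls. Since
steps are distinct, there are finitely many shapes with a given number of nulls, and
they can be listed.

For any sticky program $\mc{P}$ we define a first-order theory $T_{\mc{P}}$ with two
sorts, values and group elements. Its language has the constants and predicates of
$\mc{P}^*$, the group operations, and an action. It also has one predicate for each
shape, whose arguments are the nulls of that shape. The axioms say that:
\begin{enumerate}
\item The constants are distinct, the values form a model of $\mc{P}^*$, and the
group acts on it by automorphisms.
\item The shape predicates hold only of derivations in that model. They hold of the
empty derivation, and are preserved by taking prefixes and by the action.
\item Lemmas~\ref{lm:base}, \ref{lm:count}, \ref{lm:anchor} and \ref{lm:pump} hold,
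with the shape predicates read as ``safe'' and the group elements as
``automorphisms''.
\end{enumerate}
Once the shapes, the map $\nu$, and the sizes of the sets involved are fixed, each of
these lemmas is a first-order sentence. Indeed, patterns are computed from the
shape, while ``base'' and ``can be postponed in $S$'' are finite disjunctions over
shapes. Thus the axioms can be enumerated from $\mc{P}$. If $\mc{P}$ has a finite
universal model, then $M$, with its automorphism group and its safe derivations,
satisfies $T_{\mc{P}}$.

\begin{proposition}\label{pr:finite}\em
No model of $T_{\mc{P}}$ has infinitely many values.\bx
\end{proposition}

The algorithm takes a sticky program $\mc{P}$ and proceeds as follows.
\begin{description}
\item[Step 1:] Enumerate the consequences of $T_{\mc{P}}$ until one has the form
``there are at most $n$ values''.
\item[Step 2:] List the instances over the schema of $\mc{P}$ with at most $n$
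values, in order of increasing number of values.
\item[Step 3:] Return the first one that is a model and, read as a Boolean CQ, is
entailed by $\mc{P}$. If there is none, report that $\mc{P}$ has no finite universal
model.
\end{description}

\begin{theorem}\label{th:sticky}\em
Given a sticky program, including its database, the algorithm terminates and decides
whether the program has a finite universal model. If so, it returns the smallest
one.\bx
\end{theorem}

Any valid bound in Step 1 has to grow quickly with the data, even when the rules are
fixed.

\begin{proposition}\label{pr:size}\em
There are three single-head rules with no repeated body variables and, for each
$n\geq1$, a database with $n+2$ constants, such that the resulting program has a
finite universal model, and all its universal models have at least $2^{2^{n-1}}$
values.\bx
\end{proposition}

\section{Weakly-Sticky and Joint-Weakly-Sticky Programs}\label{sec:weak}

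We call a program {\em $k$-sticky} if every homomorphism from a rule body into its
chase gives the marked repeated variables values of depth at most $k$. If every such
variable occurs in a position that takes finitely many values in the chase, then the
program is $k$-sticky for some $k$. For the two ways of selecting finite positions
recalled in Section~\ref{sec:prel}, a suitable $k$ is known in advance.

\begin{proposition}\label{pr:depth}\em
Every {\em WS} or {\em JWS} program is $k$-sticky, where $k$ is its number of
positions plus its number of $\exists$-variables.\bx
\end{proposition}

For QA, one can treat the values of depth at most $k$ as constants, and ground the
non-sticky joins with them, in the manner of \cite{hybrid}. That does not suffice
here. A redundant null may start an infinite chain, which can no longer be folded
away once the null has become a constant. We turn into constants only values that
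belong to the core. We do not know which those are, but there are finitely many
possibilities, and Step 1 gives a bound for each.

\begin{theorem}\label{th:weak}\em
Given $k$ and a $k$-sticky program, including its database, one can decide whether
the program has a finite universal model, and compute the smallest one if so. In
particular, core chase termination on a given database is decidable for {\em WS} and
{\em JWS} programs.\bx
\end{theorem}

\section{Conclusion and Future Research}

We showed that one can decide whether a sticky, {\em WS} or {\em JWS} program, with
its database, has a finite universal model. Three questions remain. The first is the
complexity of the problem, since our bound comes from a proof search. The second is
termination on all databases. Our results make its failure semi-decidable for these
classes, by enumerating databases, but do not decide it. The third is the extension
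to the semantic classes of \cite{mb}, where stickiness is only required of the chase
of the given database. Our proof uses the marking of variables.

\appendix

\section{Proofs}\label{sec:proofs}

\pf{Lemma~\ref{lm:erase}}
(a) Two erasures amount to one, so it is enough to consider weakening rules and rules
of $\mc{P}$. In a weakening rule no variable is repeated, and every position starred
in the body is starred in the head. For a rule of $\mc{P}$, take a head atom that
remains. The positions of each erased variable in it form an erasable set. So every
erased body variable is marked, and hence not repeated. The starred positions of each
body atom then hold marked variables, and form an erasable set.

(b) Weakening rules, their erasures, and rules with empty heads hold in $N^*$.
Consider another erasure of a rule of $\mc{P}$, and an assignment that satisfies its
body in $N^*$. Each body atom comes from an atom of $N$. Since erased variables are
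not repeated, these atoms give an assignment that satisfies the original body in $N$.
The witnesses for the original head also serve for the erased one.

The star-free atoms of any model of $\mc{P}^*$ form a model of $\mc{P}$. If $N$ is
universal, it maps into them, and by the weakening rules this map is a homomorphism
on $N^*$. Finally, $N$ and $N^*$ have the same endomorphisms.\bx

\pf{Lemma~\ref{lm:replay}}
(a) By Lemma~\ref{lm:erase}(a), every body atom of a restricted step is an open atom.
It results from starring the nulls outside $E$ in an earlier head atom, which
therefore survives the restriction. So $\Gamma|E$ is a derivation. Blocks are
intersected with $E$, and bags can only shrink. The last claim holds because $M$
satisfies the weakening rules, and atoms whose nulls lie in $E$ are unchanged.

(b) Go through $\Gamma|E$, extending $g$ so that it satisfies all the heads seen so
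far. If a step creates a member of $E_0$, then its bag lies in $E_0$, and its head is
satisfied by hypothesis. For any other step, the body is satisfied, and $N$ provides
values for the nulls it creates, if any. At the end $g$ satisfies all the atoms of
$\Gamma|E$, which are those of $M[E]$.\bx

\pf{Lemma~\ref{lm:safe}}
If $\Gamma$ is safe, apply Lemma~\ref{lm:replay}(b) with $E_0=\dom(\Gamma)$ and with
$E$ the set of all values.

Conversely, continue $\Gamma$ by a fair sequence of steps with fresh nulls, obtaining
a model $N$. By hypothesis, the identity on $\dom(\Gamma)$ extends to a homomorphism
$e:M\rightarrow N$. Since $M$ is a model that contains the atoms of $\Gamma$, it also
extends to a homomorphism $f:N\rightarrow M$. As $M$ is a core, $f\circ e$ is an
automorphism. So $e$ is injective, and after renaming nulls we may take it to be the
inclusion. Then $\rho=(f\circ e)^{-1}\circ f$ is a homomorphism from $N$ to $M$ that
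fixes $M$.

Take a finite prefix of the sequence that extends $\Gamma$ and produces all the atoms
of $M$. Restrict it to the values of $M$. The result begins with $\Gamma$. Its atoms
belong to $N$ and are fixed by $\rho$, so they belong to $M$. It is therefore a
complete derivation that creates all the nulls of $M$.\bx

\pf{Lemma~\ref{lm:base}}
Let $\Theta$ be a complete derivation of all of $M$ that extends $\Gamma$.

(a) By Lemma~\ref{lm:replay}(b), a map from $X$ to a model that satisfies the stated
heads extends to a homomorphism from $M$. If that model is $M$, the extension is an
automorphism. These heads are among the atoms of $\Gamma|X$, so $\Gamma|X$ is safe by
Lemma~\ref{lm:safe}.

(b) Take $\Theta|E$ for the first claim, and a prefix of $\Theta$ for the second.

(c) A complete derivation has all the atoms of any safe derivation with the same
domain. Apply Lemma~\ref{lm:safe}.\bx

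\pf{Lemma~\ref{lm:count}}
(a) Let $\Theta$ be a complete derivation of all of $M$, and choose an automorphism
$\alpha$ uniformly at random. Suppose $u$ has $c>wn^2$ conjugates over $v$. Given
$\alpha^{-1}(v)$, the value $\alpha^{-1}(u)$ is uniformly distributed over $c$ values.
At most $w$ of these are parents of $\alpha^{-1}(v)$ in $\Theta$. So $u$ is a parent
of $v$ in $\alpha(\Theta)$ with probability less than $1/n^2$. Hence some $\alpha$
avoids this for all such pairs from the given set. Restrict $\alpha(\Theta)$ to that
set.

(b) The stabilizers of $u$ and $v$ have the same size. Their intersection therefore
has the same index in both.\bx

\pf{Lemma~\ref{lm:walk}}
(a) A state satisfies the patterns of all atoms produced up to step $j$. The patterns
of each kept step instantiate a rule, and $M$ is a model. So we can choose values for
the new variables step by step. In the patterns of $H_i$, the values in $K$ are
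unchanged and the other nulls, which lie in $V$, are written as variables. As
$\nu(H_i)=H_j$, a full run leads to a state.

(b) The patterns, once instantiated by the walk, are atoms of $M[E]$. The values
written in the patterns lie in $I$.

(c) A run $h$ from $b_0$, together with the identity on $J$, satisfies the heads of
the steps that create the closed set $J\cup\dom(h)$. Apply Lemma~\ref{lm:base}(a).\bx

\medskip
The next two proofs move walks from $b_1$ back to $b_0$ as follows.

\medskip\noindent{\bf Transfer Claim.}
{\em Let $i$ be a twin of $j$, and $\Theta$ a complete derivation that begins with the
steps up to $i$. Let $I\cup B_i\subseteq E\subseteq\dom(\Theta)$, and let $E_0$ be the
least set that contains $I\cup B_i$ and is closed in $E$. If $E_0$ has at most $w$
values outside $I\cup B_i$, then there is a homomorphism $\pi:M[E]\rightarrow M$ that
fixes $I$, agrees with $\nu$ on $B_i$, and maps $E_0$ into $J$.}

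\smallskip
Indeed, since $I$ is closed, each member of $E_0\smallsetminus I$ is an ancestor of a
member of $B_i$ at distance at most $w$. So its parents lie in $W_i$. The identity on
$I$ and the homomorphism $\nu$ agree on $I\cap W_i$. Their union therefore satisfies
the heads required by Lemma~\ref{lm:replay}(b), which proves the claim. Notice that
$\pi\circ b_1=b_0$, and that $\pi$ maps $B_i\smallsetminus Z_i$ into $I$.

\pf{Lemma~\ref{lm:anchor}}
Let $\Theta$ be a complete derivation as in the statement. One exists by
Lemma~\ref{lm:base}(b). Let $E$ consist of $I$, $B_i$ and the values of $h$.

Suppose first that $h$ visits $S$. Shorten $h$, and $E$ with it, so that only its last
step does. Let $Y$ be the set of visited values in $S$, so that $|Y|\leq w$. Since $S$
is closed, $E_0\subseteq E\cap S=I\cup B_i\cup Y$, and the Transfer Claim applies. The
run $\pi\circ h$ starts from $b_0$, so it does not visit $J$, by
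Lemma~\ref{lm:walk}(c). Hence $Y\cap E_0=\emptyset$ and $E_0=I\cup B_i$.

Suppose instead that $h$ does not visit $S$, but one of its values has no ancestor in
$Z_i$ at distance at most $m$. Let $Y$ be the set of values reached from it by passing
to parents, while staying among the values of $h$.

In both cases $Y$ is a nonempty set of values of $h$, disjoint from $I\cup B_i$. Both
$I\cup B_i$ and $I\cup B_i\cup Y$ are closed in $E$, and no member of $Y$ has a parent
in $Z_i$. We show that $j$ can then be postponed in $S$.

Take $\pi$ from the Transfer Claim. By Lemma~\ref{lm:walk}(c), we may compose it with
an automorphism fixing $J$ so that $\pi\circ h$ is the identity. Put
$I'=I\cup\pi(Y)$. Notice that $\pi(Y)$ is a nonempty subset of $V$. Extend the steps
before $j$ to a complete derivation with domain $I'$, and append step $j$. We check
that the result is safe, using Lemma~\ref{lm:safe}.

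Let $g$ satisfy $M[I']$ and $H_j$ in a model $N$. Consider $g\circ\pi$ on
$I\cup B_i\cup Y$. It satisfies $H_i$, because $\pi(H_i)=H_j$. Every other step of
$\Theta|E$ that creates a member of this set has its head in
$M[(I\cup B_i\cup Y)\smallsetminus Z_i]$, which $\pi$ maps into $M[I']$. By
Lemma~\ref{lm:replay}(b), $g\circ\pi$ extends to a homomorphism
$g':M[E]\rightarrow N$.

Now $g'$ agrees with $g$ on $I$, and $g'\circ b_1$ agrees with $g$ on $U$. So the map
given by $g$ on $J$ and by $g'\circ h$ on $\dom(h)$ satisfies the heads of the steps
that create $J\cup\dom(h)$. It agrees with $g$ on $\pi(Y)$, since $\pi\circ h$ is the
identity. By Lemma~\ref{lm:replay}(b), applied to a complete derivation of all of $M$
that begins with the steps up to $i$, it extends to a homomorphism from $M$ to $N$.
Thus the new derivation is safe, and $j$ is not a bottleneck in $S$.\bx

\pf{Lemma~\ref{lm:pump}}
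Suppose $R$ exists. Fix a complete derivation $\Theta$ of all of $M$ that begins with
the steps up to $i$. Let $\ell$ be the length of a full run. We prove by induction on
$n$ that {\em no walk of length $n$ from $b_1$ visits $S$}. For $n\leq\ell$ this is
Lemma~\ref{lm:anchor}. Let $n>\ell$.

\stage{Shifting.}
Take a walk from $b_0$ of length $n'$, with $\ell<n'\leq n$, and a {\em copy} of $R$,
by which we mean its image under an automorphism that fixes $I$. By
Lemma~\ref{lm:walk}(c), an automorphism fixing $J$ turns the first run into the
identity. The remaining runs become a walk $\omega$ from $b_1$ of length $n'-\ell$,
and the copy becomes a copy $R'$. By induction, $\omega$ does not visit $S$.

Let $E$ consist of $I$, $B_i$, $R'$ and the values visited by $\omega$. The parents of
members of $B_i$ lie in $W_i\subseteq S$, and $R'\cap W_i\subseteq I$ by (ii). So
$I\cup B_i$ is closed in $E$. The Transfer Claim gives a homomorphism that maps
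$\omega$ to a walk from $b_0$ of length $n'-\ell$. Since $R'$ is a base, on $R'$ this
homomorphism agrees with an automorphism that fixes $I$.

This has three consequences for a walk of length $n$ from $b_0$, with last run $h$:
\begin{itemize}
\item[(1)] $h$ does not visit $J$. Otherwise the first walk $\omega$ above would visit
$J\subseteq S$.
\item[(2)] Some homomorphism from $M[I\cup h(\dom(h))]$ to $M$ fixes $I$ and sends
each $h(y)$ to $y$. To obtain it, shift until one run is left, and apply
Lemma~\ref{lm:walk}(c).
\item[(3)] $h$ does not visit $R$. For suppose $h(y)\in R$, and carry $R$ along in the
construction for (2). All the successive images of $h(y)$ are then conjugate over $I$.
The last image is $y$. The last shift passes through a single run from $b_1$, whose
value at $y$ is another of these images. This contradicts (iii).
\end{itemize}

\stage{The inductive step.}
Suppose a walk of length $n$ from $b_1$ visits $S$. By induction only its last step
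does, so the set $Z$ of visited values in $S$ has at most $w$ members. Let $E$ consist
of $I$, $B_i$ and the visited values. The Transfer Claim gives $\pi$, which maps the
walk to a walk of length $n$ from $b_0$. By (1), $Z\cap E_0=\emptyset$, and so
$E_0=I\cup B_i$. By (2) and (i), there is a homomorphism
$\mu:M[I\cup\pi(Z)]\rightarrow M[R]$ that fixes $I$.

The set $I\cup B_i\cup Z=E\cap S$ is closed in $E$. Define $\pi'$ to be $\pi$ on
$I\cup B_i$, and $\mu\circ\pi$ on $Z$. In $\Theta|E$, a step that creates a member of
$I\cup B_i$ has its head in $M[I\cup B_i]$, where $\pi'$ equals $\pi$. A step that
creates a member of $Z$ comes before $i$. So its head lies in
$M[I\cup(B_i\smallsetminus Z_i)\cup Z]$, where $\pi'$ equals $\mu\circ\pi$. Thus
$\pi'$ satisfies all these heads, and extends to $M[E]$ by Lemma~\ref{lm:replay}(b).
It maps our walk to a walk of length $n$ from $b_0$ whose last run visits $R$. This
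contradicts (3), and completes the induction.

\stage{The contradiction.}
Shifting is now available for walks of every length. By Lemma~\ref{lm:walk}(a) there
are arbitrarily long walks from $b_0$. Fix $z\in Z_i$. As $M$ is finite, some walk has
two full runs with the same value at $z$. Shift until the earlier of the two is the
first run, and then turn it into the identity by an automorphism fixing $J$. The two
values remain equal. So the remaining runs form a walk from $b_1$ that visits
$z\in S$, which is impossible.\bx

\pf{Proposition~\ref{pr:finite}}
Suppose $T_{\mc{P}}$ has a model with infinitely many values. In this proof $M$ is its
instance, and ``safe'' and ``automorphism'' refer to its shape predicates and its
group. Besides the axioms we use Lemmas~\ref{lm:replay} and \ref{lm:walk}(b), whose
proofs only require that $M$ be a model of $\mc{P}^*$. An infinite derivation is
called safe if its finite prefixes are. ``Almost all'' means all but finitely many.

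Let $\acl(X)$ be the set of values with finitely many conjugates over the finite set
$X$. If $Y\subseteq\acl(X)$ is finite, then $\acl(Y)\subseteq\acl(X)$. Call a set
{\em productive} if it is infinite and is the union of an increasing sequence of
bases. By Lemma~\ref{lm:base}(b,c), a safe derivation whose domain lies in a productive
set $G$ extends to an infinite safe derivation with domain $G$.

\stage{Part 1: A productive set with few conjugates.}
By Lemma~\ref{lm:base}(b) there are arbitrarily large bases. By
Lemmas~\ref{lm:count}(a) and \ref{lm:base}(c), each is the domain of a safe derivation
in which the parents of every null $v$ lie in $\acl(v)$. The shapes of such derivations
form an infinite, finitely branching tree. Safe derivations of the same shape are
conjugate, by Lemma~\ref{lm:base}(a). So K\"onig's lemma yields an infinite safe
derivation with this property. Its steps are distinct, so it creates infinitely many
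nulls.

No two of its creating steps have blocks and heads that coincide up to a renaming of
the created nulls. Otherwise, in the prefix that ends with the later step, sending the
later block to the earlier one would contradict Lemma~\ref{lm:base}(a). Define the
{\em level} of a null as one plus the largest level of its parents outside its block,
or as one if there are none. By induction, each level is finite.

An infinite closed set meets every level. Hence the intersection of a chain of infinite
closed sets is infinite, and by Zorn's lemma there is a minimal infinite closed set
$G_0$. It is productive, by Lemma~\ref{lm:base}(a). For a null $u\in G_0$, the members
of $G_0$ that do not have $u$ as an ancestor form a closed proper subset, which must be
finite. Therefore,
\begin{equation}\label{eq:acl}
\mbox{for each } u\in G_0,\quad u\in\acl(x)\ \mbox{ for almost all } x\in G_0.
\end{equation}
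We distinguish two cases.

{\em Case A: $G_0\cap\acl(F_0)$ is infinite for some finite $F_0\subseteq G_0$.} Then
$G_0\subseteq\acl(F_0)$, by (\ref{eq:acl}).

{\em Case B: $G_0\cap\acl(F)$ is finite for every finite $F\subseteq G_0$.} Put
$F_0=\emptyset$. For $u\in G_0$, the set
$F_u=\{x\in G_0: u\notin\acl(x)\mbox{ or }x\in\acl(u)\}$ is finite. Moreover,
\begin{equation}\label{eq:low}
G_0\cap\acl(u')\subseteq F_u\quad\mbox{for every conjugate } u'\mbox{ of } u.
\end{equation}
Indeed, suppose $x\in\acl(u')$ and $u\in\acl(x)$. Then $u\in\acl(u')$. So
$u'\in\acl(u)$ by Lemma~\ref{lm:count}(b), and $x\in\acl(u)$. In particular, all the
conjugates of $u$ in $G_0$ lie in $F_u$.

In both cases, {\em every member of $G_0$ has only finitely many conjugates over $F_0$
that lie in $G_0$}.

\stage{Part 2: Infinitely many bottlenecks.}
Let $\Gamma$ be safe and $G$ productive, with
$F_0\subseteq\dom(\Gamma)\subseteq G\subseteq G_0$. Let $X$ be the set of nulls of
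$G_0$ that, in some safe extension of $\Gamma$, are created by the first new creating
step. Extensions that end with that step have finitely many shapes, and those of the
same shape are conjugate over $\dom(\Gamma)$. So $X$ is finite, by Part 1.

Choose a productive $G'$, with $\dom(\Gamma)\subseteq G'\subseteq G$, that minimizes
$|X\cap G'|$. Extend $\Gamma$ safely inside $G'$ up to the first new creating step $s$.
Postpone $s$ in $G'$ as many times as possible. If this went on forever, the
derivations preceding $s$ would give a productive subset of $G'$ that contains
$\dom(\Gamma)$ and omits the block of $s$. This contradicts the choice of $G'$. So we
reach a safe extension of $\Gamma$ inside $G'$ that ends with a bottleneck in $G'$.

Start from a safe derivation inside $G_0$ whose domain contains $F_0$, and iterate this
construction, replacing $G$ by $G'$ each time. We obtain an infinite safe derivation.
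From now on, $\Gamma$ is this derivation and $G\subseteq G_0$ is its domain. Infinitely
many of its steps come after the creation of $F_0$ and are bottlenecks in $G$.

\stage{Part 3: Twins.}
List the window of each such bottleneck without repetitions. The lists have bounded
length. So infinitely many of them have the same length, satisfy the same atoms, and
have the same block and head in terms of their coordinates. Pass to an infinite
subsequence in which each coordinate is either constant or takes pairwise distinct
values. Let $j$ be its first step, and $K$ the set of values of the constant
coordinates. Define $I$ and $J$ as before, and notice that $F_0\subseteq I$.

In almost all later steps $i$ of the subsequence, the other coordinates avoid $J$.
These steps are twins of $j$, all with the same $K$. Thus the kept steps and their
patterns do not depend on $i$, except for where they end. We write $b^i$ for the state
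$b_1$ determined by $i$.

The sets of at most $w$ values from $G$ have finitely many isomorphism types over $I$.
Take a base $R$, with $I\subseteq R\subseteq G$, that contains a set of each type. Then
condition (i) of Lemma~\ref{lm:pump} holds for all the twins. By Part 1, only finitely
many members of $G$ are conjugate over $I$ to members of $R$. As $K\subseteq I$,
condition (ii) holds for almost all the twins. So condition (iii) must fail for almost
all of them.

Consequently, there is a single null $y$ such that infinitely many twins $i$ have a run
$h_i$ from $b^i$ with $h_i(y)$ conjugate to $y$ over $I$. Cut these runs off after the
step that creates $y$. They are then all defined on the same $m$ nulls. Put $r=w^m+1$.

\stage{Part 4: There are $r$ twins whose runs can be chosen to agree at $y$.}
In Case A this is immediate, since $y$ has finitely many conjugates over $I$.

In Case B, start with a large finite number of these twins. Let $S'$ be the set of
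values that exist after the last of them, and let $E$ consist of $S'$ and the values of
their runs. By Lemma~\ref{lm:count}(a), $E$ is the domain of a complete derivation
$\Theta$ in which the parents of every null $v$ lie in $\acl(v)$. In this part, parents
are those of $\Theta$.

Put $F=S'\cap\acl(I\cup F_y)$. By the hypothesis of Case B, its size is bounded
independently of the number of twins. Let $E_0$ be the least closed set that contains
$F$ and the values $h_i(y)$. Ancestors of members of $F$ lie in $\acl(I\cup F_y)$.
Ancestors of $h_i(y)$ that belong to $S'$ lie in $F_y$, by (\ref{eq:low}). So
$E_0\cap S'=F$. Hence $E_0$ is the union of $F$ and the sets $Y_i$, where $Y_i$
consists of the values of $h_i$ that lie in $E_0$.

List each $Y_i$ without repetitions, starting with $h_i(y)$. The lists have length at
most $m$. Having started with enough twins, we can use the sunflower lemma \cite{erdos}
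and the pigeonhole principle to retain as many as we wish, in such a way that:
\begin{itemize}
\item the lists have the same length and satisfy the same atoms over $F$;
\item they all agree on certain coordinates; and
\item the remaining values of each list, its {\em petal}, lie outside $F$ and outside
the other lists.
\end{itemize}
Let $F'$ consist of $F$ and the common values. Discard the boundedly many twins whose
petal contains a parent of a member of $F'$. The members of a petal have parents in at
most $wm$ other petals, and a digraph of out-degree at most $wm$ is
$(2wm+1)$-colorable. So we can retain $r$ twins such that no member of a petal has a
parent in another petal.

Let $E'$ consist of $S'$ and the values of these $r$ runs. The set $E_0\cap E'$ is
closed in $E'$, and consists of $F'$ and the $r$ petals. Let $g$ fix $F'$ and send each
petal, coordinate by coordinate, to the first petal. The head of any step of
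$\Theta|E'$ that creates a member of $E_0\cap E'$ involves only $F'$ and at most one
petal, so $g$ satisfies it. By Lemma~\ref{lm:replay}(b), $g$ extends to a homomorphism
from $M[E']$ to $M$. On the base $S'$ it agrees with an automorphism $\alpha$. Then
$\alpha^{-1}\circ g$ fixes $S'$, so it maps each $h_i$ to a run from $b^i$. These $r$
runs have the same value at $y$.

\stage{Conclusion.}
By Lemma~\ref{lm:base}(b), extend the prefix of $\Gamma$ that ends with the last of the
$r$ twins to a complete derivation whose domain contains the values of their runs. By
Lemma~\ref{lm:anchor}, the common value at $y$ has an ancestor at distance at most $m$
in each of $r$ disjoint blocks. But it has at most $w^m<r$ such ancestors.\bx

\pf{Theorem~\ref{th:sticky}}
By Proposition~\ref{pr:finite} and compactness, $T_{\mc{P}}$ implies that there are at
most $n$ values, for some $n$. By the completeness theorem, Step 1 terminates. If
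$\mc{P}$ has a finite universal model, then the smallest one gives a model of
$T_{\mc{P}}$, so it has at most $n$ values.

A finite model is universal exactly when it is entailed as a Boolean CQ. Entailment is
decidable for sticky programs \cite{cali}. In our setting, with constants and several
head atoms, this also follows from Lemmas~\ref{lm:erase} and \ref{lm:replay}(a). A
Boolean CQ with $v$ variables is entailed if and only if it holds in the atoms of a
derivation with at most $v$ nulls, and there are finitely many such shapes. For one
direction, restrict a finite portion of the chase to the values of a match. For the
other, every derivation maps into $N^*$, for every model $N$ of $\mc{P}$.\bx

\pf{Proposition~\ref{pr:size}}
The rules are
\begin{align*}
\mathit{at}(X,P),\mathit{at}(Y,Q),\mathit{level}(L)
 &\rightarrow\exists Z\;\mathit{pair}(X,Y,Z,P,Q,L).\\
\mathit{pair}(X,Y,Z,P,Q,L)&\rightarrow\mathit{at}(Z,L).\\
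\mathit{at}(X,P'),\mathit{at}(Y,Q'),\mathit{skip}(P,Q,L),\mathit{sink}(O)
 &\rightarrow\mathit{pair}(X,Y,O,P,Q,L).
\end{align*}
The constants are $o,c_0,\ldots,c_n$. The database has $\mathit{sink}(o)$, and
$\mathit{level}(c_l)$ and $\mathit{at}(o,c_l)$ for every $l$. Its
$\mathit{skip}$-triples are all the triples of $c$'s, except those of the form
$(c_l,c_l,c_{l+1})$.

Let $X_0=\{o\}$. Let $X_{l+1}$ consist of $o$ and a fresh null $\zeta_{l,x,y}$ for all
$x,y\in X_l$. Add to the database the atoms $\mathit{at}(x,c_l)$ for $x\in X_l$, and the
atoms $\mathit{pair}(x,y,\zeta_{l,x,y},c_l,c_l,c_{l+1})$. Add also
$\mathit{pair}(x,y,o,\bar c)$ for all $x,y\in\bigcup_l X_l$ and all
$\mathit{skip}$-triples $\bar c$.

The result $N$ is a finite model. It is obtained by applying rules with fresh nulls, so
it is universal. The null $\zeta_{l,x,y}$ is the only $z$ with
$\mathit{pair}(x,y,z,c_l,c_l,c_{l+1})\in N$. By induction on $l$, every endomorphism of
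$N$ is the identity. So $N$ maps injectively into every universal model. Finally,
$|X_1|=2$ and $|X_{l+1}|=|X_l|^2+1$.\bx

\pf{Proposition~\ref{pr:depth}}
By induction on the chase, the depth of a value in a position is at most one more than
the rank of that position. A finite rank is smaller than the number of positions.

Also by induction, a null created for $Z$ occurs only in positions of $T(Z)$. If it has
depth $d$, then the existential dependency graph has a walk with $d$ nodes that ends in
$Z$. When $Z$ is not reachable from a cycle, $d$ is at most the number of
$\exists$-variables.\bx

\pf{Theorem~\ref{th:weak}}
Let $C$ be the chase of $\mc{P}$. For a finite set $F$ of values, let $\mc{P}^r[F]$ be
obtained by substituting members of $F$, read as constants, for the marked repeated
variables in all possible ways. Every variable marked in $\mc{P}^r[F]$ is marked in
$\mc{P}^r$. So $\mc{P}^r[F]$ is sticky, and remains so when rules with empty bodies are
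added.

\stage{The values of depth at most $k$.}
Start with $A=D$, and with $F$ the set of constants. Look for a rule with
$\exists$-variables, and an assignment of its frontier into $F$, such that:
\begin{itemize}
\item the resulting Skolem terms have depth at most $k$ and are not yet in $F$; and
\item the sticky program with database $A$ and rules $\mc{P}^r[F]$ entails the body
under that assignment.
\end{itemize}
Add the terms to $F$ and the head to $A$, and repeat. This is effective, and it stops
because there are finitely many terms of depth at most $k$. Throughout, $C$ is a model
of the sticky program, so the atoms we add belong to $C$.

Let $N$ be the chase of the final sticky program. We show, along the construction of
$C$, that its values of depth at most $k$ lie in $F$, and that the identity on $F$
extends to a homomorphism from $C$ to $N$. In a rule application, the marked repeated
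variables have values of depth at most $k$, hence in $F$. So the image of the body in
$N$ is a match of a rule of $\mc{P}^r[F]$. If the application creates terms of depth at
most $k$, then its frontier values lie in $F$ and its body is entailed, so its head is
in $A$. Otherwise $N$ provides the required witnesses.

Thus $C$ and $N$ are homomorphically equivalent over the constants of $\mc{P}$, and we
can decide whether a finite model of $\mc{P}$ is universal.

\stage{The size bound.}
Consider a set $K\subseteq F$ that contains the constants, and a map
$g:F\rightarrow F$ that fixes $K$. Let $\mc{P}_{K,g}$ consist of $\mc{P}^r[K]$ and one
rule with empty body and head $g(A)$, in which the values outside $K$ are read as
$\exists$-variables. These are finitely many sticky programs. Let $n$ be the largest of
the bounds that Step 1 computes for them.

Suppose $\mc{P}$ has a finite core universal model $M$. As in the proof of
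Lemma~\ref{lm:safe}, we may assume that $M\subseteq C$ and that some homomorphism
$\rho:C\rightarrow M$ fixes $M$. Let $F'\subseteq F$ consist of the constants and the
values that marked repeated variables take in matches into $C$. Since $\rho$ sends
matches to matches, $K=\rho(F')$ is contained in $F'$. Let $g$ be $\rho$ on $F'$, and
the identity on the rest of $F$.

With $K$ read as constants, $M$ is a core. It is a model of $\mc{P}_{K,g}$, because
$\rho(g(A))=\rho(A)\subseteq M$. Now let $N'$ be any model of $\mc{P}_{K,g}$, and $e$ a
homomorphism from $g(A)$ to $N'$. We extend $e\circ g$ along the construction of $C$.
Applications that create members of $F$ have their heads in $A$. In the others, the
marked repeated variables are sent into $K$, so a rule of $\mc{P}^r[K]$ provides the
witnesses. The resulting homomorphism fixes $K$, and restricts to $M$.

So $M$ is a core universal model of $\mc{P}_{K,g}$, and has at most $n$ values. Steps 2
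and 3 now decide the problem for $\mc{P}$. The last claim of the theorem follows from
Proposition~\ref{pr:depth}, since the core chase terminates if and only if there is a
finite universal model \cite{deutsch}.\bx

\section{Discussion}

\subsection{Connection with Earlier Techniques}

Erasure rests on the observation behind QA for sticky rules in \cite{cali}: values that
do not reach the query take part in no joins, so their identity is irrelevant. We use it
to obtain a set of rules whose derivations can be restricted to any set of values.
Describing a null by the step that creates it is standard; see the birth atoms in
\cite{journey}. Lemma~\ref{lm:count} uses the usual averaging over a finite group. The
grounding in Theorem~\ref{th:weak} adapts the partial grounding of \cite{hybrid}; see
also \cite{krotzsch}.

\subsection{Connection with Uniform Boundedness}

Ostropolski-Nalewaja et al.\ \cite{journey} bound the chase depth of the core for {\em
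local} rule sets whose core chase terminates on every database. Sticky rule sets need
not be local, and we assume termination on one database only. In the proof of
Proposition~\ref{pr:size} the rules are fixed, while the core contains nulls of depth
$n$. So in our setting the depth of a finite core cannot be bounded independently of the
data.

\end{document}
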